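\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{The memory-computation trade-off for a layer of binary neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many binary neurons does a layer need to keep the information in its input? We consider $n$ binary inputs, a source with at most $2^k$ values, neurons that threshold a polynomial of degree $d$, and an unrestricted decoder. Let $\Lambda=\sqrt{nk\log(2n/k)}$. It is proved that $O(k+\Lambda/d)$ neurons with random $\{0,1\}$ weights encode any such source with error probability at most $2^{-\sqrt k}$. Conversely, for $512\,d\log n\le k\le n$ there is a source that requires $\Omega(k+\Lambda/(d\log 2d))$ neurons, even if arbitrary real weights are fitted to it. In this range the worst-case layer size is thus determined up to a factor $O(\log 2d)$. For every fixed degree it is $\Theta(\Lambda)$, and learning improves on random weights only by a constant factor. Zero error on all values of the source costs at most logarithmic factors more. The lower bound rests on a new entropy inequality, whose proof builds on the recent solution of the asymptotic Gotsman--Linial conjecture.
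\end{abstract}

\section{Introduction}
A nervous system can spend its resources on more neurons or on more complex ones. The olfactory circuit of the fruit fly uses many simple cells with random connections \cite{Dasgupta}. A pyramidal cell combines its inputs nonlinearly in a large dendritic tree \cite{Poirazi}. In both cases, information that one layer loses is lost for all later layers. So it matters how many neurons of a given kind are needed to keep it.

Osaulenko \cite{Osaulenko} studied this problem for a binary autoencoder with random binary weights. In his simulations, sigma-pi neurons, which also sum products of inputs, preserved more information than linear ones. He proposed that the number of neurons can be exchanged for their complexity, and called this the memory-computation trade-off. He also asked how good a random projection is, what happens for non-uniform inputs, and how mutual information depends on complexity measures such as the VC dimension.

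This paper answers these questions in the worst case over sources, with no restriction on the decoder. Suppose that $n$ input cells carry $k$ bits. Arbitrary Boolean neurons can encode them in $k$ cells. It is shown that neurons of degree $d$ need
\[
k+\frac{\sqrt{nk\log(2n/k)}}{d}
\]
cells, up to a factor $O(\log 2d)$, provided that $k\ge 512\,d\log n$. The upper bound uses random binary weights that do not depend on the source. The lower bound holds for all real weights, and hence for every learning rule.

For ordinary threshold neurons, the earlier guarantee was $O(k\sqrt n)$ cells with zero error \cite{Melkman}. Here the zero-error bound is lowered to $\sqrt{nk}$ times logarithmic factors, which is optimal up to such factors.

The main difficulty is to bound the information that one neuron carries about a small change of its input. It is not enough to know how often the neuron changes its state, because a rare event can carry many bits. Theorem \ref{thm:entropy} bounds the entropy directly.

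The main text gives the model, the results and the ideas behind them. All proofs are in the appendix.

\section{The sigma-pi model}
Let $x\in\{0,1\}^n$ be the input layer and $y\in\{0,1\}^m$ the hidden layer ($n=N_x$ and $m=N_y$ in \cite{Osaulenko}). Let $\theta(t)=1$ for $t\ge0$ and $\theta(t)=0$ otherwise. A \emph{neuron of degree $d$} is a function
\[
f(x)=\theta(q(x)),
\]
where $q$ is a real polynomial of degree at most $d$, and $d\ge1$. For $d=1$ this is the usual threshold neuron. A layer is a list $f_1,\dots,f_m$ of such neurons. A decoder is any function from $\{0,1\}^m$ to $\{0,1\}^n$.

For an integer $1\le k\le n$, a \emph{$k$-bit source} is a random vector $X\in\{0,1\}^n$ that takes at most $2^k$ values, with arbitrary probabilities. Its code is $Y=(f_1(X),\dots,f_m(X))$. For a fixed layer the mutual information is $I(X,Y)=H(Y)$.

Define $N(n,k,d)$ as the smallest $m$ with the following property: for every $k$-bit source, some layer of $m$ neurons of degree $d$ and some decoder recover $X$ with probability at least $1/2$. Both may depend on the source.

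Logarithms are to base 2, and $h$ is the binary entropy function. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout,
\[
L=\log(2n/k),\qquad \Lambda=\sqrt{nkL}.
\]
Note that $L\ge1$ and $\Lambda\ge k$.

\section{On the random weights}
Give neuron $j$ a total of $d$ branches with weight vectors $w_{j1},\dots,w_{jd}\in\{0,1\}^n$. All weights are independent fair bits. The branches share the threshold $(|x|+1)/2$, where $|x|$ is the number of active inputs. The neuron fires if an odd number of its branches do:
\begin{equation}\label{eq:random}
y_j=\bigoplus_{a=1}^d\theta\Big(w_{ja}\cdot x-\frac{|x|+1}{2}\Big)
=\theta\Big(-\prod_{a=1}^d\big(\tfrac12+|x|-2w_{ja}\cdot x\big)\Big).
\end{equation}
The second form shows that the neuron has degree $d$. For $d=1$ this is the threshold encoder of \cite{Osaulenko}, in its variant with Bernoulli weights and with a particular shared threshold.

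\begin{theorem}\label{thm:upper}
Let $X$ be a $k$-bit source and let $m\ge C(k+\Lambda/d)$. For each value $x$ of $X$, the probability that the random layer \eqref{eq:random} gives some other value the same code as $x$ is at most $2^{-\sqrt k}$. Hence, on average over the weights, $X$ can be decoded with error probability at most $2^{-\sqrt k}$, and $I(X,Y)\ge H(X)-k2^{-\sqrt k}$.
\end{theorem}

The quantity $\Lambda$ has a simple meaning. A Hamming ball with $2^k$ points has radius of order $k/L$. A random threshold neuron separates two points at this distance with probability of order $\sqrt{k/(nL)}=k/\Lambda$. To get $k$ separating neurons, we need about $\Lambda$ in total.

\section{On the mutual information}
A learned layer can do much better on a single ball, since it can pass all its hyperplanes through the centre. It cannot do so for $n^{O(d)}$ randomly placed balls at once, and the choice among these balls takes only $O(d\log n)$ bits. This leads to the converse.

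\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $512\,d\log n\le k\le n$. There is a $k$-bit source with $H(X)\ge k/16$ such that every layer of $m$ neurons of degree $d$ satisfies
\begin{equation}\label{eq:mi}
I(X,Y)\le 8d\log n+Cm\,\frac{k\,d\log 2d}{\Lambda}.
\end{equation}
If $I(X,Y)\ge H(X)/2$, or if some decoder recovers $X$ with probability at least $1/2$, then $m\ge c\,(k+\Lambda/(d\log 2d))$.
\end{theorem}

Together, the two theorems give the trade-off. For $n\ge 2$ and $512\,d\log n\le k\le n$,
\begin{equation}\label{eq:law}
c\Big(k+\frac{\Lambda}{d\log 2d}\Big)\le N(n,k,d)\le C\Big(k+\frac{\Lambda}{d}\Big).
\end{equation}
In this range there are three consequences.

First, neurons of fixed degree stay far from the Shannon limit at low rates. For sources of rate $R=k/n$, the worst-case ratio $m/n$ has order $\sqrt{R\log(2/R)}$ instead of $R$. For example, if $k=\sqrt n$, the layer needs on the order of $n^{3/4}\sqrt{\log n}$ neurons. To reduce this to $O(k)$, degree $n^{1/4}$ is necessary and sufficient, up to logarithmic factors.

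Second, for a fixed degree, learning reduces the worst-case size by at most a constant factor. Depth does not help either. The decoder is arbitrary, so Theorem \ref{thm:lower} applies to the first hidden layer of any layered network of such neurons.

Third, the VC dimension is a poor guide to information preservation. Passing from $d=1$ to $d=2$ multiplies it by about $n/2$, but changes $N$ by at most a constant factor. In general, neurons with $\sum_{j\le d}\binom nj$ learned real coefficients gain at most a factor $O(\log 2d)$ over neurons with $dn$ random bits.

Some condition relating $k$ to $d$ is needed in Theorem \ref{thm:lower}. Every function on at most $2^k$ points of the cube agrees there with a polynomial of degree at most $k$. (Split the points by a coordinate, interpolate on the larger part, and correct on the smaller part by induction.) So for $d\ge k$ a layer of $k$ neurons can memorize any code.

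\subsection*{The entropy of one neuron}
Write $x^i$ for $x$ with coordinate $i$ flipped, and put
\[
p(x)=\tfrac1n\,\big|\{i: f(x^i)\ne f(x)\}\big|.
\]
Suppose that $x$ is known and one random coordinate is flipped. Then the neuron gives exactly $h(p(x))$ bits about which coordinate it was.

\begin{theorem}\label{thm:entropy}
For every neuron of degree $d$ on $n$ inputs, and uniform $x$,
\[
\E\,h(p(x))\le C\,\frac{d\log 2d}{\sqrt n}.
\]
\end{theorem}

The asymptotic Gotsman--Linial bound, proved in \cite{OpenAI}, states that $\E\,p\le 8d/\sqrt n$. For fixed $d$, concavity then gives only $\E\,h(p)=O(\log n/\sqrt n)$. To remove the logarithm, we show that points with small $p(x)$ account for little of the bound on $\E\,p$. Otherwise many shifted copies of $q$ could be added, without raising the degree, to produce a neuron that is too sensitive. This addition works only where $q$ takes nearly the same value at most neighbouring points. A trace inequality shows that the remaining points are rare.

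\section{On zero reconstruction error}
Theorem \ref{thm:upper} allows a small fraction of the inputs to be confused. The exceptions can be removed by adding neurons that separate close pairs.

\begin{theorem}\label{thm:zero}
Let $1\le k\le n$ and $d\ge1$. For every set of at most $2^k$ points of $\{0,1\}^n$ there is a layer of at most
\[
C\Big(k+\frac{\sqrt{nk\log 2n}\;\log 2k}{d}\Big)
\]
neurons of degree $d$ that gives all these points different codes.
\end{theorem}

For $k\ge512\,d\log n$, Theorem \ref{thm:lower} shows that only the logarithmic factors can be improved.

\section{Related works}
The closest work is by Melkman, Guo, Ching, Liu and Akutsu \cite{Melkman}. They encode any $2^k$ vectors injectively with $O(k\sqrt n)$ threshold neurons, or with $2k$ parity neurons. Their negative result concerns the decoder. For $d=1$ the layer \eqref{eq:random} is the one they use. Theorem \ref{thm:upper} refines their union bound by keeping track of distances, as is usual for random hyperplane codes \cite{Charikar}. Products of linear forms are known as pi-sigma units \cite{Shin}.

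The sensitivity of polynomial threshold functions has been studied since Gotsman and Linial \cite{GL}. Kane \cite{Kane} found the correct exponent of $n$. He also used the relative change of a polynomial as a measure of sensitivity, as we do below. The bound $8d\sqrt n$ on the average sensitivity is due to OpenAI \cite{OpenAI} and is an input to our proof. The idea of multiplying the spaces of low-degree polynomials by a fixed function, used in Lemma \ref{lem:local}, comes from \cite{OpenAI} and \cite{Grebennikov}.

Chang, Slote, Tseng, Volberg and Zhang \cite{Chang} proved that $\Pr(np(x)\ge b)\le C(\log b)^{K_d}/\sqrt b$ for $b\ge2$, with $K_d$ depending on $d$. Summing this tail bound gives an entropy estimate with an extra factor $(\log n)^{K_d}$. Theorem \ref{thm:entropy} has no such factor.

The grouping of coordinates in Lemma \ref{lem:cluster} follows Peres \cite{Peres}. The proof of Theorem \ref{thm:zero} uses checks that meet a set of errors exactly once, an idea from expander codes \cite{Sipser}.

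\section{Questions and discussion}
Is the factor $\log 2d$ in \eqref{eq:law} necessary? It enters only through the power of $d$ in Lemma \ref{lem:global}. A bound there that is linear in $d$ and polynomial in $1/\varepsilon$ would remove it. It is also open whether zero error really costs extra logarithms.

The lower bound concerns neurons that act separately. It does not cover k-winners-take-all, binary matching pursuit, or a threshold found by a search for each input, all of which appear in \cite{Osaulenko}. Can lateral inhibition beat the bound $\Lambda$?

Finally, the results are for the hardest source and an unrestricted decoder. Particular sources can be much easier, and a simple decoder may need a larger hidden layer. How the trade-off changes when the decoder is one layer, or when the hidden activity must be sparse, remains to be determined.

\section{Appendix}
\subsection{Random weights: proof of Theorem \ref{thm:upper}}
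\begin{lemma}\label{lem:pair}
If $x$ and $x'$ are at Hamming distance $D\ge1$, then one neuron \eqref{eq:random} separates them with probability at least $c\min(1,d\sqrt{D/n})$.
\end{lemma}
\begin{proof}
A branch fires if and only if $v\cdot x\ge1$, where the $v_i=2w_i-1$ are independent signs. Let $S_0,S_1,S_2$ be the sums of $v_i$ over the positions where $(x_i,x'_i)$ equals $(1,1)$, $(1,0)$, $(0,1)$ respectively. By symmetry, assume that $S_1$ has at least $D/2$ terms.

Condition on $|S_1|=s\ge1$. The branch separates the points in each of the cases
\[
S_1=s,\ S_2\le0,\ 1-s\le S_0\le0
\qquad\text{and}\qquad
S_1=-s,\ S_2\ge0,\ 1\le S_0\le s.
\]
Their total probability is at least $\frac14\Pr(1-s\le S_0\le s)\ge c\min(1,s/\sqrt n)$, by the usual estimate of central binomial coefficients. The Paley--Zygmund inequality gives $|S_1|\ge\sqrt{D/8}$ with probability at least $3/16$. So a branch separates the points with probability $\delta\ge c\sqrt{D/n}$.

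The two outputs of the branch are increasing functions of $v$, with means $\alpha,\alpha'\le1/2$. By the Harris inequality, $\delta\le\alpha+\alpha'-2\alpha\alpha'\le1/2$. The neuron separates the points when an odd number of its branches do. This has probability $\frac12(1-(1-2\delta)^d)\ge c\min(1,d\delta)$.
\end{proof}

Since $m\ge C(k+\Lambda/d)$, two points at distance $D$ get the same code with probability at most
\begin{equation}\label{eq:collision}
2^{-K\min(k,\sqrt{DkL})},
\end{equation}
where the constant $K$ can be made as large as we wish by increasing $C$.

Put $D_0=k/L$. For $1\le D<D_0$,
\begin{equation}\label{eq:ball}
D\log\frac{en}{D}=D\log\frac{enL}{k}+D\log\frac{D_0}{D}
\le3DL+2\sqrt{DD_0}\le5\sqrt{DkL}.
\end{equation}
So at most $2^{5\sqrt{DkL}}$ points lie at such a distance $D$ from $x$. At distance $D_0$ or more there are at most $2^k$ values of the source. For large $K$, the probability that $x$ shares its code is therefore at most
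\[
2^{k-Kk}+\sum_{D\ge1}2^{-(K-5)\sqrt{Dk}}\le2^{-\sqrt k}.
\]
Finally, $H(X\mid Y=y)$ is zero if only one value has code $y$, and it is always at most $k$. This gives the bound on $I(X,Y)$. \qed

\subsection{The entropy inequality: proof of Theorem \ref{thm:entropy}}
We use the following result \cite[main theorem and noise sensitivity corollary]{OpenAI}. For every neuron $f$ of degree $d$, with $x$ and $i$ uniform,
\begin{equation}\label{eq:GL}
\Pr\big(f(x)\ne f(x^i)\big)\le 8d/\sqrt n.
\end{equation}
Moreover, if each coordinate of $x$ is flipped independently with probability $\delta\le1/2$, then $f$ changes with probability at most $Cd\sqrt\delta$.

In terms of the Fourier coefficients of $F=2f-1$, the last probability is $\frac12\sum_S(1-(1-2\delta)^{|S|})\hat F(S)^2$. Taking $\delta=1/(2s)$ gives
\begin{equation}\label{eq:tail}
\sum_{|S|\ge s}\hat F(S)^2\le Cd/\sqrt s\qquad(s\ge1).
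\end{equation}
Next, let $\varphi=a/b$, where $a,b$ are polynomials of degree at most $2d$, and where $b>0$ and $|\varphi|\le1$ on the cube. Apply \eqref{eq:GL} to $\theta(a-tb)$ and integrate over $t\in[-1,1]$. This gives
\begin{equation}\label{eq:rational}
\E_{x,i}|\varphi(x)-\varphi(x^i)|\le32d/\sqrt n.
\end{equation}

Now fix $f=\theta(q)$. After adding a small positive constant to $q$, we may assume that $q$ has no zeros on the cube.

\subsubsection{The polynomial changes little along most edges}
Define
\[
\gamma_i(x)=\frac{(q(x)-q(x^i))^2}{q(x)^2+q(x^i)^2}\in[0,2],
\qquad \gamma(x)=\frac1n\sum_i\gamma_i(x).
\]
Let $q_0,q_1$ be the values of $q$ at $x$ with $x_i$ set to $0$ and to $1$. The reflection of the plane that fixes $(q_0,q_1)$ is
\[
\rho_i(x)=\frac1{q_0^2+q_1^2}
\begin{pmatrix}q_0^2-q_1^2&2q_0q_1\\2q_0q_1&q_1^2-q_0^2\end{pmatrix}.
\]
It does not depend on $x_i$, and its off-diagonal entry is $1-\gamma_i(x)$. Below, $\|\cdot\|$ is the operator norm. The first lemma says that a polynomial of low degree cannot behave like a product of many nonconstant factors.

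\begin{lemma}\label{lem:local}
Let $q$ have degree at most $d$ and no zeros on $\{0,1\}^D$. Suppose that a point $z$ satisfies $\sum_{i=1}^D\E_x\|\rho_i(x)-\rho_i(z)\|\le1/D$. Then $\sum_{i=1}^D\gamma_i(z)\le15\,dD^{3/4}$.
\end{lemma}
\begin{proof}
We may assume $d\le D$, since otherwise the claim is trivial. We work with operators on the real functions on $\{0,1\}^D$, with the standard inner product. Let $\tau=2^{-D}\operatorname{tr}$.

Let $V_j$ be the space of polynomials of degree at most $j$. Let $\Pi_j$ and $\Pi'_j$ be the orthogonal projections onto $V_j$ and $qV_j$. These two spaces have the same dimension. Put
\[
A=\sum_{j=0}^{D-1}(2\Pi_j-I),\qquad
B=\sum_{j=0}^{D-1}(2\Pi'_j-I),\qquad P=A-B+2dI.
\]
The operator $A$ multiplies a character of degree $s$ by $D-2s$, so it is the adjacency matrix of the cube. Thus $\tau(B)=\tau(A)=0$. Also $\|A\|,\|B\|\le D$.

From $qV_j\subseteq V_{j+d}$ we get $\Pi'_j\preceq\Pi_{j+d}$, and hence $\sum_{j<D}\Pi'_j\preceq\sum_{j<D}\Pi_j+dI$. Therefore
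\begin{equation}\label{eq:P}
P\succeq0,\qquad\tau(P)=2d,\qquad\|P\|\le4D.
\end{equation}

Let $\Gamma_i$ be the orthogonal projection onto $\{qg: g\text{ does not depend on }x_i\}$, so that $\tau(\Gamma_i)=1/2$. The operator $R_i=2\Gamma_i-I$ acts on the two values at each edge $\{x,x^i\}$ by the matrix $\rho_i(x)$. The trace of a product of two orthogonal projections is at least the dimension of the intersection of their ranges. Hence $\operatorname{tr}(\Pi'_j\Gamma_i)\ge\sum_{s\le j}\binom{D-1}{s}$, and
\begin{equation}\label{eq:BR}
\tau(BR_i)=4\sum_{j=0}^{D-1}\tau(\Pi'_j\Gamma_i)-D
\ge\frac4{2^D}\sum_{s=0}^{D-1}(D-s)\binom{D-1}{s}-D=1.
\end{equation}

Let $\bar R_i$ act on every edge of direction $i$ by the same matrix $\rho_i(z)$, and let $\bar R=\sum_i\bar R_i$. Bounding the trace norm edge by edge gives
\[
|\tau(B(R_i-\bar R_i))|\le D\,\E_x\|\rho_i(x)-\rho_i(z)\|.
\]
By \eqref{eq:BR} and the hypothesis, $\tau(B\bar R)\ge D-1$. On the other hand, $\tau(A\bar R_i)=1-\gamma_i(z)$ and $\tau(\bar R)=0$. So
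\[
\sum_i\gamma_i(z)=D-\tau(A\bar R)\le1+\tau((B-A)\bar R)=1-\tau(P\bar R).
\]
The $\bar R_i$ act on different tensor factors, each with eigenvalues $1$ and $-1$. Thus the eigenvalues of $\bar R$ are distributed as a sum of $D$ independent signs, and $\tau(\bar R^4)\le3D^2$. For all real $t$ we have $-t\le D^{3/4}+D^{-9/4}t^4$. With \eqref{eq:P}, this gives
\[
-\tau(P\bar R)\le2dD^{3/4}+D^{-9/4}\cdot4D\cdot3D^2=(2d+12)D^{3/4},
\]
and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:global}
Let $q$ have degree at most $d$ and no zeros on $\{0,1\}^n$. For $0<\varepsilon\le1$ and uniform $z$,
\[
\Pr(\gamma(z)>\varepsilon)\le C(d/\varepsilon)^{13}/\sqrt n.
\]
\end{lemma}
\begin{proof}
Put $D=\lceil(30d/\varepsilon)^4\rceil$, so that $15dD^{3/4}\le\varepsilon D/2$. If $D>n$, the claimed bound exceeds 1 for large $C$. Otherwise choose a uniform set $J$ of $D$ coordinates, and obtain $x$ from $z$ by resampling them. Let
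\[
\Xi(z,J)=\sum_{i\in J}\E_x\|\rho_i(x)-\rho_i(z)\|.
\]

Condition on $i\in J$, and resample the other coordinates of $J$ one by one in random order. Each step starts at a uniform point. It can flip only one coordinate, which is uniform among those other than $i$ and independent of that point. Apply \eqref{eq:rational} to the two entries in the first row of $\rho_i$. The expected norm of the change of $\rho_i$ in one step is at most $2\cdot\frac n{n-1}\cdot32d/\sqrt n\le128d/\sqrt n$. Thus $\E\,\Xi\le128D^2d/\sqrt n$, and
\[
\Pr(\Xi>1/D)\le128D^3d/\sqrt n.
\]

Suppose that $\gamma(z)>\varepsilon$. The average of $\gamma_i(z)$ over $i\in J$ lies in $[0,2]$ and has mean $\gamma(z)$. So it exceeds $\varepsilon/2$ with probability at least $\varepsilon/4$. Whenever it does, Lemma \ref{lem:local}, applied to the subcube through $z$ with free coordinates $J$, forces $\Xi>1/D$. Hence $\Pr(\gamma(z)>\varepsilon)\le512D^3d/(\varepsilon\sqrt n)$.
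\end{proof}

\subsubsection{Points of low sensitivity}
\begin{lemma}\label{lem:low}
Let $t\ge1$ be an integer and $u=d^{-12}t^{-121}$. Then $\E[p\,\mathbf 1_{p\le u}]\le Cd/(t\sqrt n)$.
\end{lemma}
\begin{proof}
Put $\beta=t^{-2}$, $M=t^3$ and $\eta=1/(4M)$. Then $u\le\beta$ and $\eta\le\beta/4$. Let $\kappa_i(x)=q(x^i)/q(x)$. We use three terms.
\begin{itemize}
\item A coordinate $i$ is \emph{flat} at $x$ if $|\kappa_i(x)-1|\le1/(10M)$.
\item A point is \emph{regular} if all but at most $\eta n$ coordinates are flat at it.
\item A point is \emph{good} if it is regular and all but at most $\eta n$ of its neighbours are regular.
\end{itemize}
If $i$ is not flat, then $\gamma_i=(\kappa_i-1)^2/(1+\kappa_i^2)\ge1/(242M^2)$. So a point that is not regular has $\gamma>1/(968M^3)$. By Markov's inequality and Lemma \ref{lem:global},
\begin{equation}\label{eq:good}
\Pr(x\text{ is not good})\le(1+1/\eta)\Pr(x\text{ is not regular})\le Cd^{13}t^{120}/\sqrt n.
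\end{equation}

The quantity $\E[p\,\mathbf 1_{p\le u}]$ is the fraction of all pairs $(x,i)$ for which $p(x)\le u$ and $\kappa_i(x)<0$. For such a pair, let
\[
W(x,i)=\{j: q(x^{ij})/q(x)\ge1\},\qquad\text{where }x^{ij}=(x^i)^j.
\]
Note that $i\in W(x,i)$. We cover these pairs by three classes and bound the fraction in each.

\emph{Class 1: $x$ is not good.} The fraction is at most $u\Pr(x\text{ is not good})$. By \eqref{eq:good} this is at most $Cd/(t\sqrt n)$.

\emph{Class 2: $|W(x,i)|\le\beta n$.} The class is empty unless $\beta n\ge1$, so assume this. Let $G$ be the graph formed by the edges $\{x,x^i\}$ of these pairs. We claim that its degrees are at most $2\beta n$.

A point $z$ is the first entry of at most $un\le\beta n$ pairs. Now consider the pairs of the class that have the form $(z^j,j)$. All their values $q(z^j)$ have the sign opposite to $q(z)$. If $(z^i,i)$ is the one with the smallest $|q(z^i)|$, then all these indices $j$ lie in $W(z^i,i)$. So there are at most $\beta n$ of them, which proves the claim.

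Split $F=2f-1$ as $F_0+F_1$, where $F_0$ contains the Fourier terms of degree at most $\beta n$. On an edge of $G$,
\[
4=(F(x)-F(x^i))^2\le2(F_0(x)-F_0(x^i))^2+4F_1(x)^2+4F_1(x^i)^2.
\]
Multiply by the indicator of $G$, average over $(x,i)$, and use the degree bound for the last two terms. The fraction of pairs in the class is at most
\[
\frac2n\sum_{|S|\le\beta n}|S|\hat F(S)^2+4\beta\sum_{|S|>\beta n}\hat F(S)^2
\le\frac{C}{n}\sum_{1\le s\le\beta n}\frac d{\sqrt s}+\frac{C\beta d}{\sqrt{\beta n}}
\le\frac{Cd}{t\sqrt n},
\]
where the first inequality is \eqref{eq:tail}.

\emph{Class 3: $x$ is good and $|W(x,i)|>\beta n$.} Let $\alpha$ be the fraction of pairs in this class. Choose $x,j,i_1,\dots,i_M$ uniformly and independently, and define
\[
\tilde q(z)=q(z)+2\sum_{a=1}^M\big(q(z^{i_a})-q(z)\big),
\qquad\text{so that}\qquad
\frac{\tilde q}{q}=1+2\sum_{a=1}^M(\kappa_{i_a}-1).
\]
The polynomial $\tilde q$ has degree at most $d$. Let $\mathcal E_a$ be the event that
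\begin{enumerate}
\item $(x,i_a)$ is in Class 3;
\item $j\in W(x,i_a)$, $j$ is flat at $x$, and $x^j$ is regular;
\item every $i_b$ with $b\ne a$ is flat at both $x$ and $x^j$.
\end{enumerate}
Given the first condition, the second has probability at least $\beta-2\eta\ge\beta/2$. Given both, the third has probability at least $1-2\eta M=1/2$. So $\Pr(\mathcal E_a)\ge\alpha\beta/4$. The events $\mathcal E_a$ are disjoint, because the first condition implies that $i_a$ is not flat at $x$.

On $\mathcal E_a$ we have $\kappa_{i_a}(x)<0$, while
\[
\kappa_{i_a}(x^j)=\frac{q(x^{i_aj})}{q(x)}\cdot\frac1{\kappa_j(x)}\ge\frac1{1.1}>0.9.
\]
It follows that
\[
\frac{\tilde q(x)}{q(x)}<1-2+0.2<0,\qquad
\frac{\tilde q(x^j)}{q(x^j)}>1-0.2-0.2>0.
\]
Since $j$ is flat at $x$, the values $q(x)$ and $q(x^j)$ have the same sign. So $\theta(\tilde q)$ differs at $x$ and $x^j$. Applying \eqref{eq:GL} for each choice of $i_1,\dots,i_M$ gives $M\alpha\beta/4\le8d/\sqrt n$. Thus $\alpha\le32d/(t\sqrt n)$.
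\end{proof}

To finish the proof of Theorem \ref{thm:entropy}, put $u_s=d^{-12}2^{-121s}$ for $s\ge0$, and recall that $h(p)\le p\log(e/p)$. Use \eqref{eq:GL} where $p>u_0$, and Lemma \ref{lem:low} with $t=2^s$ where $u_{s+1}<p\le u_s$. Then
\[
\E\,h(p)\le\frac{8d}{\sqrt n}\log\frac e{u_0}
+\frac{Cd}{\sqrt n}\sum_{s\ge0}2^{-s}\log\frac e{u_{s+1}}
\le C\,\frac{d\log2d}{\sqrt n}.
\]
\qed

\subsection{Mutual information: proof of Theorem \ref{thm:lower}}
Put $\ell=\lfloor2nL/k\rfloor$ and $r=\lfloor k/(4L)\rfloor$. Then $\ell\ge\max(2,nL/k)$ and $L/2\le\log\ell\le2L$. The hypothesis gives $k\ge4L$, so $r\ge k/(8L)$. Therefore
\begin{equation}\label{eq:param}
r\ell\le n,\qquad k/16\le r\log\ell\le k/2,\qquad1/\sqrt\ell\le k/\Lambda.
\end{equation}
Fix $r$ disjoint blocks of $\ell$ coordinates. Let $\xi$ be a uniform vector with exactly one 1 in each block and zeros elsewhere. For a neuron $f$ and a point $z$, let
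\[
\pi_f(z)=\Pr\nolimits_\xi\big(f(z\oplus\xi)\ne f(z)\big).
\]
The entropy of $f(z\oplus\xi)$ is $h(\pi_f(z))$.

\begin{lemma}\label{lem:cluster}
For every neuron $f$ of degree $d$ and uniform $z$, $\E\,h(\pi_f(z))\le Cd\log(2d)/\sqrt\ell$.
\end{lemma}
\begin{proof}
Order each block at random, independently. Let $\xi_a$ be the indicator vector of the $a$-th positions of all blocks, for $a=1,\dots,\ell$. Let $\hat p$ be the fraction of indices $a$ with $f(z\oplus\xi_a)\ne f(z)$.

For a fixed point $z'$ and fixed orders, the function $g(\omega)=f(z'\oplus\sum_a\omega_a\xi_a)$ is a neuron of degree $d$ on $\{0,1\}^\ell$. Indeed, each input of $f$ becomes $\omega_a$, $1-\omega_a$ or a constant. If $z'$ and $\omega$ are uniform, then $z=z'\oplus\sum_a\omega_a\xi_a$ is uniform and independent of the orders. Moreover, $\hat p$ is the fraction of coordinates that change $g$ at $\omega$. Theorem \ref{thm:entropy} gives $\E\,h(\hat p)\le Cd\log(2d)/\sqrt\ell$.

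Now fix $z$ and write $\pi=\pi_f(z)$. It remains to show that $h(\pi)\le\E\,h(\hat p)+3/\ell$, and we may assume $0<\pi<1$. Each $\xi_a$ is distributed as $\xi$, so $\E\hat p=\pi$.

For $a\ne b$, the vector $\xi_b$ is obtained from $\xi_a$ by moving the 1 in each block to a uniform different position. The transition matrix is a tensor power of a symmetric matrix with eigenvalues $1$ and $-1/(\ell-1)$. So it has norm at most $1/(\ell-1)$ on functions of mean zero. Any two of the indicators in $\hat p$ thus have covariance at most $\pi(1-\pi)/(\ell-1)$, and $\operatorname{Var}\hat p\le2\pi(1-\pi)/\ell$. Bounding the binary relative entropy by the chi-square distance, we get
\[
h(\pi)-\E\,h(\hat p)=\E\,\mathrm{KL}(\hat p\,\|\,\pi)
\le\frac{\operatorname{Var}\hat p}{\pi(1-\pi)\ln2}\le\frac3\ell.\qedhere
\]
\end{proof}

The polynomials of degree at most $d$ form a space of dimension at most $(n+1)^d$, and this bounds the VC dimension of the neurons. By Sauer's lemma there are at most $2^{(n+1)^{d+1}}$ neurons of degree $d$.

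Draw $T=(n+1)^{d+3}$ independent uniform points $z_1,\dots,z_T$. For a fixed $f$, Hoeffding's inequality shows that the bound
\begin{equation}\label{eq:centres}
\frac1T\sum_{a=1}^Th(\pi_f(z_a))\le\E\,h(\pi_f(z))+\frac1n
\end{equation}
fails with probability at most $e^{-2T/n^2}<2^{-(n+1)^{d+1}}$. So we can fix the points such that \eqref{eq:centres} holds for all neurons of degree $d$ at once.

The source is $X=z_U\oplus\xi$, where $U$ is uniform on $\{1,\dots,T\}$ and independent of $\xi$. We have $\log T\le8d\log n\le k/64$. By \eqref{eq:param}, $X$ takes at most $T\ell^r\le2^k$ values, and $H(X)\ge H(X\mid U)=r\log\ell\ge k/16$.

For any layer $f_1,\dots,f_m$,
\begin{equation}\label{eq:chain}
H(Y\mid U)\overset{(a)}{\le}\sum_{j=1}^m\frac1T\sum_{b=1}^Th(\pi_{f_j}(z_b))
\overset{(b)}{\le}m\Big(\frac{Cd\log2d}{\sqrt\ell}+\frac1n\Big)
\overset{(c)}{\le}Cm\,\frac{k\,d\log2d}{\Lambda}.
\end{equation}
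Step (a) is the subadditivity of entropy. Step (b) uses \eqref{eq:centres} and Lemma \ref{lem:cluster}. Step (c) uses \eqref{eq:param}. Since $I(X,Y)=H(Y)\le\log T+H(Y\mid U)$, this proves \eqref{eq:mi}.

If $I(X,Y)\ge H(X)/2$, then $H(Y\mid U)\ge k/32-k/64=k/64$. If instead $X$ can be decoded with probability at least $1/2$, then $\xi$ can be decoded from $(Y,U)$ with the same probability. Fano's inequality gives
\[
H(Y\mid U)=H(\xi)-H(\xi\mid Y,U)\ge\tfrac12r\log\ell-1\ge k/64.
\]
In both cases $m\ge H(Y\mid U)\ge k/64$, and \eqref{eq:chain} gives $m\ge c\Lambda/(d\log2d)$. \qed

\subsection{Zero error: proof of Theorem \ref{thm:zero}}
The set contains fewer than $2^{2k}$ pairs. By \eqref{eq:collision}, some layer of $C(k+\Lambda/d)$ neurons separates all pairs at distance at least $D_0=k/L$. For each power of two $D$ with $1\le D<D_0$, we add neurons that separate the pairs at distance in $[D,2D)$.

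Put $L_D=\log(2n/D)$, $T=\lceil200DL_D\rceil$ and $b=8n/D$. By \eqref{eq:ball},
\begin{equation}\label{eq:T}
T\le Ck\sqrt{D/D_0}\le Ck.
\end{equation}

\emph{Choice of supports.} Draw $T$ independent sets of coordinates, each containing every coordinate independently with probability $1/(2D)$. Say that a set $J$ \emph{isolates} a set $\Delta$ if $|J\cap\Delta|=1$ and $|J|\le b$. For $D\le|\Delta|<2D$, this has probability at least $\frac1{2e}-\frac1{16}>\frac1{10}$. By the Chernoff bound, the probability that fewer than $T/20$ of the sets isolate $\Delta$ is at most $e^{-T/80}$. There are at most $2^{2DL_D}$ such $\Delta$. So we can fix the $T$ sets such that every such $\Delta$ is isolated by at least $T/20$ of them.

\emph{Choice of signs.} For each of these sets $J$, draw fresh independent signs $v_i$ and put $S_J(x)=\sum_{i\in J}v_ix_i$. Let $s=\lceil C\sqrt{b(1+k/T)}\rceil$, with $C$ large. For $|J|\le b$ and any fixed $x$, Hoeffding's inequality gives
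\[
\Pr(|S_J(x)|>s)\le2e^{-s^2/(2b)}\le2^{-60k/T}.
\]
Take a pair $x,x'$ at distance in $[D,2D)$, and let $\Delta$ be the set where they differ. The probability that $|S_J(x)|>s$ for all $J$ isolating $\Delta$ is at most $2^{-3k}$. So we can fix the signs such that each of these pairs has a set $J$ with $|S_J(x)|\le s$ and $S_J(x')=S_J(x)\pm1$.

\emph{The neurons.} Divide the $2s+2$ half-integers in $[-s-\frac12,s+\frac12]$ into $\lceil(2s+2)/d\rceil$ groups of size at most $d$. For each set $J$ and each group $\mathcal G$, add the neuron
\[
\theta\Big(\prod_{g\in\mathcal G}(S_J(x)-g)\Big).
\]
For a pair and its set $J$ as above, exactly one of these half-integers lies between $S_J(x)$ and $S_J(x')$. The neuron of its group separates the pair.

By \eqref{eq:T}, the number of neurons added for this $D$ is at most
\[
T+\frac{C\sqrt{bT(T+k)}}d\le Ck\sqrt{D/D_0}+\frac{C\sqrt{nkL_D}}d.
\]
The first terms sum to at most $Ck$ over the powers of two below $D_0$. There are at most $\log2k$ such powers, and $L,L_D\le\log2n$. This gives the stated total. \qed

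\end{document}
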